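# A Short Refutation of Goemans' Conjecture on Bounded Degree Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans conjectured in 2006 that the support of every vertex solution to the natural LP relaxation of the minimum bounded degree spanning tree problem has an orientation that would reduce the degree violation of his algorithm from two units to one. Chestnut, Nägele and Zenklusen disproved this. We give a short proof of their result from a single construction, a path with chords. For every $k\geq 2$ and every rational $\varepsilon\in(0,1/2]$, it yields an extreme point for integral degree bounds in which some $k$ vertices induce $2k-3$ edges of value $\varepsilon$. The construction also recovers their theorem that every non-negative rational number occurs as the slack of an integral degree bound at an extreme point.

## 1 Introduction

An instance of the minimum bounded degree spanning tree (MBDST) problem consists of a graph $G=(V,E)$, edge costs $c\colon E\to\mathbb R$ and bounds $d\colon V\to\mathbb Z_{>0}$. The task is to find a cheapest spanning tree in which every vertex $v$ has at most $d(v)$ neighbours.

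The problem contains the Hamiltonian path problem, so approximation algorithms are allowed to exceed the bounds. Fürer and Raghavachari [4] achieved an excess of one unit in the unweighted case. For general costs, Goemans [5] obtained an excess of two units without exceeding the optimal cost, and Singh and Lau [7] lowered the excess to one by iterative relaxation. Goemans had proposed another route to that guarantee, based on a structural conjecture. Chestnut, Nägele and Zenklusen [2] refuted the conjecture, and this note simplifies their refutation.

Write $E[S]$ for the edges with both ends in $S$, $\delta(v)$ for the edges at $v$, and $x(F):=\sum_{e\in F}x(e)$. The natural relaxation of MBDST minimises $c^\top x$ over $P_{BDST}(G,d)$, where

$$
\begin{aligned}
P_{ST}(G)&:=\{x\in\mathbb R^E_{\geq0}\mid x(E)=|V|-1,\ \ x(E[S])\leq|S|-1\ \ \forall\,\emptyset\neq S\subseteq V\},\\
P_{BDST}(G,d)&:=\{x\in P_{ST}(G)\mid x(\delta(v))\leq d(v)\ \ \forall v\in V\}.
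\end{aligned}
$$

Goemans' algorithm computes an optimal extreme point $x^*$ and orients its support with indegrees at most two. It then uses matroid intersection to enforce the degree bounds on the outgoing edges. An orientation of the following kind would save one unit.

**Conjecture 1** (Goemans [5]). *For integral $d$, the support of each extreme point $x^*$ of $P_{BDST}(G,d)$ can be oriented so that, at every vertex, the values $1-x^*(e)$ of the incoming edges sum to at most $1$.*

Following [2], call $1-x^*(e)$ the *spare* of $e$. A set $U\subseteq V$ is an *obstruction* if the support edges inside $U$ have total spare greater than $|U|$. All of this spare must be charged to vertices of $U$. An obstruction therefore disproves the conjecture, and also its weakening in which an edge may divide its spare between its two ends. The counterexamples of [2] have the form described in part (i) of the following theorem.

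**Theorem 2.** *Let $k\geq2$ be an integer and let $\varepsilon\in(0,1/2]$ be rational. There are a simple graph $G=(V,E)$, bounds $d\colon V\to\mathbb Z_{>0}$ and an extreme point $x^*$ of $P_{BDST}(G,d)$ such that*

*(i) some set $U$ of $k$ vertices induces exactly $2k-3$ edges, and $x^*(e)=\varepsilon$ on each of them;*

*(ii) one degree constraint has slack $\varepsilon$ at $x^*$, and another has slack $1-\varepsilon$.*

If $k\geq4$ and $\varepsilon<\frac{k-3}{2k-3}$, then $(2k-3)(1-\varepsilon)>k$, so $U$ is an obstruction. For example, one can take $k=4$ and $\varepsilon=1/6$.

The proof in [2] has four parts: an example with fractional degree bounds, a second family of extreme points with slack $(p-1)/p$, a lemma for adding slacks, and a lemma for gluing these auxiliary instances to the example one vertex at a time. We replace the last three parts by one path whose chords all have value $\varepsilon$. These chords make all degrees of the example integral at once. The degree constraints along the path force the chords to be equal, and the sum of the example's degree constraints determines their common value. The example is itself a path with chords, so the whole instance can be verified in one argument.

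Several ingredients come from [2]. The first part of our path is a variant of their fractional example, with the same edge values and a similar chain of tight sets. The ideas of repairing fractional degrees by an attachment, and of forcing many edges to be equal before fixing their sum, are also theirs. For the subtour polytope of the travelling salesman problem, extreme points with small entries were constructed by Boyd and Pulleyblank [1] and by Pritchard [6]. Pritchard's points, like ours, are determined by a matching of unit edges, a chain of tight sets and degree constraints. The proof of Theorem 2 uses no result from these papers.

Section 2 proves Theorem 2. Section 3 derives the remaining results of [2], which concern degree slacks and fractional degree bounds.

## 2 Counterexamples with Integral Degree Bounds

Fix $k$ and $\varepsilon$ as in Theorem 2, and let $q$ be the denominator of $\varepsilon$. For an integer $m\geq1$ to be chosen below, put $n:=k+m$ and start from the path

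$$u_1,\ v_2,\ u_2,\ v_3,\ u_3,\ \dots,\ v_n,\ u_n .$$

Let $V_i$ be the set of vertices on this path up to and including $u_i$. We call $W:=V_k$ the *core* and the remaining vertices the *tail*. The graph $G$ is obtained by giving each $u_i$ with $i\geq2$ a set $C_i$ of *chords* to earlier vertices:

$$
C_i:=\begin{cases}\{u_1u_i,\ u_{i-1}u_i\}&\text{if }2\leq i\leq k,\\ \{w_iu_i\}&\text{if }k<i\leq n.\end{cases}
$$

Here $C_2$ is a single edge, and the ends $w_i\in W$ of the *tail chords* are chosen below. The graph is simple for any such choice. For $2\leq i\leq n$, set

$$
x^*(v_iu_i):=1,\qquad x^*(e):=\varepsilon\ \text{ for }e\in C_i,\qquad x^*(u_{i-1}v_i):=1-|C_i|\,\varepsilon .
$$

```
     core (3 ≤ i ≤ k)                    tail (k < i ≤ n)

         1−2ε        1                       1−ε         1
u_{i−1} ------ v_i ----- u_i        u_{i−1} ------ v_i ----- u_i
     \__________________/ |                                   |
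              ε           | ε                                 | ε
                         u_1                                 w_i
```

*Figure 1: The edges added with the pair $v_i,u_i$, and their values.*

We choose the tail chords so that all core degrees become integers. At $w\in W$, the edges other than tail chords have total value $a_w+b_w\varepsilon$, with integers $a_w,b_w$ that depend neither on $m$ nor on the $w_i$. Pick $m_w\in\{1,\dots,q\}$ such that $q$ divides $b_w+m_w$. Put $m:=\sum_{w\in W}m_w$, and let exactly $m_w$ tail chords end at $w$. Then $x^*(\delta(w))=a_w+(b_w+m_w)\varepsilon$ is an integer, and $m\geq|W|\geq2$.

Finally, define $d(v):=\lceil x^*(\delta(v))\rceil$ for all $v\in V$. The degree constraints are tight on $W$. They are also tight at $u_i$ for $k<i<n$, where the degree is $1+\varepsilon+(1-\varepsilon)=2$.

**Lemma 3.** *The point $x^*$ is an extreme point of $P_{BDST}(G,d)$.*

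Theorem 2 follows at once from this lemma. The set $U:=\{u_1,\dots,u_k\}$ induces precisely the $2k-3$ chords in $C_2\cup\dots\cup C_k$, which gives (i). The degrees of $v_n$ and $u_n$ are $2-\varepsilon$ and $1+\varepsilon$, and both vertices have bound $2$, which gives (ii).

*Proof of Lemma 3.* For $2\leq i\leq n$, the edges joining $\{v_i,u_i\}$ to $V_{i-1}$ form the set $B_i:=C_i\cup\{u_{i-1}v_i\}$. Their values are non-negative and sum to $1$. Take all edges $v_iu_i$, and draw one edge from each $B_i$ with the probabilities given by $x^*$. The result is always a spanning tree, and it contains each edge $e$ with probability $x^*(e)$. Hence $x^*\in P_{ST}(G)$, and $x^*\in P_{BDST}(G,d)$ by the choice of $d$. Each of these trees induces a tree on $V_i$, so the constraint of every set $V_i$ is tight.

Now suppose that $x^*+y$ and $x^*-y$ both lie in $P_{BDST}(G,d)$. We must show that $y=0$. Every constraint that is tight at $x^*$ is tight at both of these points. Apply this to the sets $\{v_i,u_i\}$ and $V_i$, and note that $E[V_i]\setminus E[V_{i-1}]=B_i\cup\{v_iu_i\}$. We obtain

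$$
y(v_iu_i)=0,\qquad y(B_i)=0\quad(2\leq i\leq n),\qquad y(E[W])=0. \tag{1}
$$

The tight degree constraints give

$$
y(\delta(v))=0\qquad\text{for all }v\in W\cup\{u_{k+1},\dots,u_{n-1}\}. \tag{2}
$$

*The tail.* For $i>k$, let $t_i:=y(w_iu_i)$. By (1), we have $y(u_{i-1}v_i)=-t_i$. For $k<i<n$, equation (2) at $u_i$ thus reads $t_i-t_{i+1}=0$, so all $t_i$ have a common value $t$. The edges leaving $W$ are the $m$ tail chords and $u_kv_{k+1}$. Summing (2) over $W$ therefore gives

$$
0=2\,y(E[W])+mt-t=(m-1)\,t .
$$

As $m\geq2$, we get $t=0$. Hence $y$ vanishes outside $E[W]$.

*The core.* For $2\leq i\leq k$, the only edges of $E[W]$ at $v_i$ are $u_{i-1}v_i$ and $v_iu_i$. By (1) and (2), we get $y(u_{i-1}v_i)=0$, and therefore $y(C_i)=0$. In particular, $y$ vanishes on the whole path. For $2\leq i<k$, the chords of $E[W]$ at $u_i$ are $u_iu_{i+1}$ and those in $C_i$, so (2) gives $y(u_iu_{i+1})=0$. For $2\leq i\leq k$, the only edge of $C_i$ on which $y$ can still be non-zero is then $u_1u_i$. Since $y(C_i)=0$, it vanishes there too. Thus $y=0$. $\square$

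## 3 Modelling Fractional Degree Bounds

As in [2], a number $r$ is an *extremal degree slack* if $r=d(v)-x(\delta(v))$ for some graph $G$, integral bounds $d$, extreme point $x$ of $P_{BDST}(G,d)$ and vertex $v$. The next statement is Theorem 4 of [2]. There it is a step towards the counterexample, while here it is a consequence.

**Theorem 4.** *The extremal degree slacks are exactly the non-negative rational numbers.*

*Proof.* Extreme points of rational polytopes are rational, so every such slack lies in $\mathbb Q_{\geq0}$. Conversely, let $r\in\mathbb Q_{\geq0}$. If $r$ is an integer, take a single edge and give both ends the bound $r+1$. Otherwise, let $f:=r-\lfloor r\rfloor$. Theorem 2(ii) with $\varepsilon=\min\{f,1-f\}$ provides a degree constraint with slack $f>0$. Raise its bound by $\lfloor r\rfloor$. The tight constraints do not change, so the point remains extreme, and the slack becomes $r$. $\square$

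Together with Lemma 3 of [2], this theorem shows that arbitrary rational bounds can be simulated by integral ones. We obtain the same conclusion by attaching our tail to a different core. We use Edmonds' theorem [3] that $P_{ST}(G)$ is the convex hull of the incidence vectors of the spanning trees of $G$.

**Proposition 5.** *Let $G_0=(W,E_0)$ be a graph, let $d_0\colon W\to\mathbb Q$, and let $x_0$ be an extreme point of $P_{BDST}(G_0,d_0)$. Then $G_0$ is an induced subgraph of a graph $G$ with integral bounds $d$ such that some extreme point of $P_{BDST}(G,d)$ restricts to $x_0$ on $E_0$.*

*Proof.* The case $|W|=1$ is trivial, so let $|W|\geq2$. Choose a common denominator $q\geq2$ of the entries of $x_0$, and put $\varepsilon:=1/q$. Use $G_0$, with values $x_0$, as the core. That is, let $k:=1$ and $V_1:=W$, and let $u_1$ be any vertex of $W$. All core degrees are integer multiples of $\varepsilon$, so the tail, the point $x^*$ and the bounds $d$ can be defined as in Section 2.

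To see that $x^*$ is feasible and that the sets $V_i$ are tight, start the random tree in the proof of Lemma 3 with a random spanning tree of $G_0$ whose edge probabilities are $x_0$. If $x^*\pm y$ are feasible, then (1) and (2) hold as before, and the argument for the tail shows that $y$ vanishes outside $E_0$. The points $x_0\pm y|_{E_0}$ lie in $P_{ST}(G_0)$ because $y(E_0)=0$. By (2), they have the same degrees as $x_0$, so they lie in $P_{BDST}(G_0,d_0)$. Since $x_0$ is extreme, $y=0$. $\square$

## 4 Final Remarks

Goemans [5] proved that any $k\geq2$ vertices induce at most $2k-3$ edges in the support of an extreme point of $P_{BDST}(G,d)$ with integral $d$. Theorem 2 thus also reproves the observation of [2] that this bound is attained by subgraphs of arbitrarily small total value. The instance in Section 2 has $2k-1+2m\leq(2k-1)(2q+1)$ vertices, where $q$ is the denominator of $\varepsilon$.

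Chestnut, Nägele and Zenklusen ask whether Goemans' algorithm can reach a degree violation of one with a different choice of the second matroid. Our construction concerns only orientations and does not answer this question.

## References

[1] S. C. Boyd and W. R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming*, 49:163–187, 1991.

[2] S. Chestnut, M. Nägele, and R. Zenklusen. Refuting a conjecture of Goemans on bounded degree spanning trees. *Operations Research Letters*, 44(6):766–771, 2016.

[3] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[4] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 17(3):409–423, 1994.

[5] M. X. Goemans. Minimum bounded degree spanning trees. In *47th Annual IEEE Symposium on Foundations of Computer Science*, pages 273–282, 2006.

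[6] D. Pritchard. $k$-edge-connectivity: Approximation and LP relaxation. arXiv:1004.1917, 2010.

[7] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. In *39th Annual ACM Symposium on Theory of Computing*, pages 661–670, 2007.
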